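\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Projective Riesz minimizers as frames]{An Elementary Proof that Projective Riesz Minimizers are Nearly Tight Frames of Low Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Hardin and Saff proved that $N$-point minimizers of the projective Riesz $s$-energy are nearly tight frames as $N\to\infty$, and are well-separated when $s$ exceeds the dimension of the projective space. Their proof of near tightness rests on potential theory and the Poppy-seed bagel theorem. We give a short, self-contained proof of both results, over $\R$ and $\C$ and for the same ranges of $s$. The main step compares a minimizer with rescaled copies of a small random piece of itself, and requires no asymptotic formula for the minimal energy.
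\end{abstract}

\maketitle

\section{Introduction}

Let $\Hb$ be $\R$ or $\C$ and let $d\ge2$. A list $X=\{x_i\}_{i=1}^N$ of unit vectors that spans $\Hb^d$ is called a \emph{unit norm frame}. Regarding $X$ as a $d\times N$ matrix, one calls it \emph{tight} if
$$\frac1N XX^*=\frac1d I_d,$$
and one measures how close its vectors come to being parallel by the \emph{coherence}
$$\xi(X):=\max_{i\ne j}|\langle x_i,x_j\rangle|.$$

For $N\ge d$, minimizing $\sum_{i\neq j}|\langle x_i,x_j\rangle|^2$ produces tight frames, as Benedetto and Fickus \cite{BF03} showed, but these may contain repeated vectors. To control the coherence as well, Chen, Hardin and Saff \cite{CHS} proposed the problem
\begin{equation}\label{equ:problem}
\min_{\|x_1\|=\dots=\|x_N\|=1}\ \sum_{i\ne j}G_s(x_i,x_j)
\end{equation}
for the \emph{projective Riesz $s$-kernel}
$$G_s(x,y):=\begin{cases}-\log\left(1-|\langle x,y\rangle|^2\right),&s=0,\\[2pt]
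\left(1-|\langle x,y\rangle|^2\right)^{-s/2},&s>0.\end{cases}$$
Let $\alpha$ be the real dimension of the space of lines in $\Hb^d$, so that $\alpha=d-1$ over $\R$ and $\alpha=2d-2$ over $\C$. The main result of \cite{CHS}, stated there as Theorems 6.3 and 6.4, is that solutions $X_N$ of \eqref{equ:problem} satisfy
$$\xi(X_N)\le1-cN^{-2/\alpha}\quad(s>\alpha),\qquad\quad
\lim_{N\to\infty}\frac1NX_NX_N^*=\frac1dI_d\quad(s\ge0),$$
with $c>0$ independent of $N$.

This paper gives a direct proof of each assertion.
\begin{itemize}
\item Near tightness (Theorem \ref{thm:tight}), and with it the uniform distribution of minimizers (Theorem \ref{thm:unif}), is proved from a sum-of-squares identity, a packing by cubes and Bernoulli's inequality.
\item Separation (Theorem \ref{thm:sep}) is proved by integrating a single pointwise inequality. This gives one explicit constant for both fields.
\end{itemize}

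\section{Minimal energy background}\label{sec:back}

We describe here the earlier proofs and the ideas we borrow from them. None of the results quoted in this section is assumed later.

In \cite{CHS}, near tightness is deduced from uniform distribution. For $s<\alpha$ the latter comes from the uniqueness of the Riesz equilibrium measure and the convergence of discrete minimizers to it. Anderson et al.\ \cite{ADGMS} treat this range by harmonic analysis, and Beltr\'an et al.\ \cite{BGHM} treat it on general homogeneous submanifolds. Like those two papers, we bound the kernel from below by a continuous positive definite one. For us a Taylor polynomial suffices, together with the classical identity behind the inequalities of Welch \cite{W74} and Sidel'nikov \cite{S74}.

The difficult range is $s\ge\alpha$, where \cite{CHS} invokes the Poppy-seed bagel theorem \cite{HS05,BHS08,BHS19}. The proof of that theorem first finds the order of growth of the minimal energy. It then shows that the normalized energy of a cube has a limit, transfers the limit to more general sets and to manifolds, and finally reads off the distribution of the points. In \cite{HS05} the case $s=\alpha$ needs a separate argument based on earlier results for the sphere. The axiomatic treatment of Hardin, Saff and Vlasiuk \cite{HSV} also proceeds through asymptotics on cubes.

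Our argument omits all of these asymptotics and treats $s=\alpha$ and $s>\alpha$ together. It needs to know only that the minimal energy grows faster than $N^2$. We keep the device of placing rescaled copies of one configuration in disjoint cubes \cite[Lemma 4.2]{HS05}, which is also familiar from quantization theory (see \cite{HSV}). The difference is that we copy a randomly located piece of the minimizer and test the result against that same minimizer, so that the unknown minimal energy cancels. Averaging a window over rigid motions is a known tool for Coulomb systems \cite{GS95}, and cut-and-paste comparisons were used to prove uniform distribution of energy in \cite{ACO09}. Because we rely on the homogeneity of projective space, we do not recover the Poppy-seed bagel theorem for general sets.

For separation, \cite{CHS} applies a result of Hardin, Saff and Whitehouse \cite[Corollary 2]{HSW12}, whose method goes back to Kuijlaars and Saff \cite{KS98}. It starts from the fact that each point of a minimizer minimizes the potential of the others. That potential is then averaged outside a union of balls, and their radius is optimized. We start from the same fact but truncate the potential, which removes both the balls and the optimization.

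\section{The problem on the projective space}

\subsection{From vectors to projections}
For a unit vector $x$ put $p_x:=xx^*$, and identify the projective space with the compact set $\Dc$ of all such matrices. The Frobenius inner product satisfies $\langle p_x,p_y\rangle=|\langle x,y\rangle|^2$, so
$$\rho(p,q):=\sqrt{1-\langle p,q\rangle}=\|p-q\|_F/\sqrt2$$
is a metric on $\Dc$ of diameter $1$. (The metric used in \cite{CHS} is $\sqrt2\rho$.) As kernels on $\Dc$, we have $G_0=-2\log\rho$ and $G_s=\rho^{-s}$ for $s>0$. For $P=\{p_i\}_{i=1}^N\subset\Dc$ set
$$E(P):=\sum_{i\ne j}G_s(p_i,p_j),\qquad \Ec_N:=\min_{|P|=N}E(P).$$
The minimum is attained by lower semicontinuity. It is finite, so the points of an \emph{optimal} (that is, minimizing) configuration are distinct. Clearly $\{x_i\}$ solves \eqref{equ:problem} exactly when $\{p_{x_i}\}$ is optimal.

The orthogonal or unitary group $\Uc$ of $\Hb^d$ acts transitively and isometrically on $\Dc$ by $gp_x:=p_{gx}$. Let $\sigma$ be the invariant probability measure on $\Dc$. If $g\in\Uc$ is Haar distributed, then $gp$ and $g^{-1}p$ have law $\sigma$ for each $p\in\Dc$.

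We use two routine facts, which are checked in the Appendix. The first is
\begin{equation}\label{equ:ball}
\sigma\{q:\rho(p,q)\le r\}\le r^\alpha\qquad(p\in\Dc,\ r>0).
\end{equation}
The second concerns the affine chart $\phi:\R^\alpha=\Hb^{d-1}\to\Dc$, which sends $z$ to the projection onto the line through $(1,z)$. In this chart $\sigma$ has a positive continuous density, and
\begin{equation}\label{equ:chart}
\frac{\|z-w\|}{1+r^2}\le\rho(\phi(z),\phi(w))\le\|z-w\|\qquad(\|z\|,\|w\|\le r).
\end{equation}

\subsection{Copies of a small cube}
The following lemma says that $\Dc$ has room for $M$ copies of a small cube, each rescaled to have measure almost $1/M$.

\begin{lemma}\label{lem:copy}
Let $0<\eps<1$. There is a compact set $Q\subset\Dc$ of diameter at most $\eps$ and measure $v:=\sigma(Q)\in(0,\eps/2]$ with the following property. For every integer $M\ge1/(2v)$ there are continuous maps $T_1,\dots,T_M:Q\to\Dc$ with pairwise disjoint images such that
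\begin{equation}\label{equ:copy}
\rho(T_kp,T_kq)\ge\frac{\rho(p,q)}{(1+\eps)(Mv)^{1/\alpha}}\qquad(p,q\in Q,\ 1\le k\le M).
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda:=(1+\eps)^{1/4}$. Choose an open ball $B\subset\R^\alpha$ about $0$ so small that on $B$ we have $\rho(\phi(z),\phi(w))\ge\|z-w\|/\lambda$ and the density of $\sigma$ lies in $[\kappa/\lambda,\kappa]$ for some $\kappa>0$. Cover $\Dc$ by finitely many sets $g_j\phi(B)$ with $g_j\in\Uc$, and define open sets $\Omega_j\subset B$ by
$$g_j\phi(\Omega_j)=g_j\phi(B)\setminus\bigcup_{i<j}g_i\phi(\overline B).$$
The sets $g_j\phi(\Omega_j)$ are disjoint and cover $\Dc$ up to a null set, so $\sum_j\operatorname{vol}(\Omega_j)\ge1/\kappa$.

Consider the grid of closed cubes of side $t:=(\lambda\kappa M)^{-1/\alpha}$ in $\R^\alpha$. As $M\to\infty$, the total volume of the grid cubes contained in $\Omega_j$ tends to $\operatorname{vol}(\Omega_j)$. Since $Mt^\alpha=1/(\lambda\kappa)<1/\kappa$, there is an $M_0$ such that for each $M\ge M_0$ we can select $M$ different pairs $(j,S)$ with $S$ a grid cube contained in $\Omega_j$.

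Let $Q:=\phi([0,h]^\alpha)$, with $h>0$ so small that $[0,h]^\alpha\subset B$, $\operatorname{diam}Q\le\eps$, $v\le\eps/2$ and $1/(2v)\ge M_0$. For each selected pair take a similarity $A$ of ratio $t/(\lambda h)$ that maps $[0,h]^\alpha$ into the interior of $S$, and put $T:=g_j\circ\phi\circ A\circ\phi^{-1}$. These $M$ maps have disjoint images and satisfy $\rho(Tp,Tq)\ge\lambda^{-2}(t/h)\rho(p,q)$. Finally, $\kappa h^\alpha\le\lambda v$ gives $t/h\ge(\lambda^2Mv)^{-1/\alpha}\ge\lambda^{-2}(Mv)^{-1/\alpha}$.
\end{proof}

\section{Optimal configurations for large $N$}

\begin{theorem}\label{thm:unif}
Let $s\ge0$, and for each $N\ge2$ let $P_N=\{p_i\}_{i=1}^N\subset\Dc$ be optimal. Then for every continuous function $F$ on $\Dc$,
\begin{equation}\label{equ:unif}
\lim_{N\to\infty}\frac1N\sum_{i=1}^NF(p_i)=\int F\,d\sigma.
\end{equation}
\end{theorem}

\begin{proof}
The Taylor series of $-\log(1-t)$ and $(1-t)^{-s/2}$ show that $G_s(p,q)=\sum_{k\ge0}c_k\langle p,q\rangle^k$, with $c_0\ge0$ and $c_k>0$ for $k\ge1$. By invariance, the quantities
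$$m_k:=\int\langle p,q\rangle^k\,d\sigma(q),\qquad W:=\int G_s(p,q)\,d\sigma(q)=\sum_{k\ge0}c_km_k\in(0,\infty]$$
do not depend on $p$. Since $\langle p^{\otimes k},q^{\otimes k}\rangle=\langle p,q\rangle^k$, expanding the square gives
$$\Delta_{k,N}:=\Big\|\frac1N\sum_{i}p_i^{\otimes k}-\int p^{\otimes k}\,d\sigma(p)\Big\|_F^2=\frac1{N^2}\sum_{i\ne j}\langle p_i,p_j\rangle^k+\frac1N-m_k.$$
All terms of the series for $G_s$ are nonnegative, so for every $K$,
\begin{equation}\label{equ:welch}
\frac{\Ec_N}{N^2}\ge\sum_{k=0}^Kc_k\Big(m_k-\frac1N+\Delta_{k,N}\Big).
\end{equation}

\medskip
\noindent\textbf{Case 1: $W<\infty$.}
The expected energy of $N$ independent points with law $\sigma$ is $N(N-1)W$, so $\Ec_N/N^2\le W$. For $1\le k\le K$, \eqref{equ:welch} then gives
$$\limsup_{N\to\infty}c_k\Delta_{k,N}\le\sum_{l>K}c_lm_l.$$
Letting $K\to\infty$, we find $\Delta_{k,N}\to0$ for every $k\ge1$. Thus \eqref{equ:unif} holds for all polynomials in the entries of $p$, and hence for all continuous $F$ by the Weierstrass approximation theorem.

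\medskip
\noindent\textbf{Case 2: $W=\infty$.}
Here \eqref{equ:welch} shows that $\Ec_N/N^2\to\infty$. Also $\tau:=s/\alpha\ge1$, because \eqref{equ:ball} makes $W$ finite when $s<\alpha$.

Fix $0<\eps<1$, and fix $Q$, $v$ and, for each $M\ge1/(2v)$, the maps given by Lemma~\ref{lem:copy}. Let $g\in\Uc$ be Haar distributed, and let $Y:=Q\cap g^{-1}P_N$ be the part of $P_N$ seen through the window $gQ$. Its relative point density and energy density are
$$f:=\frac{|Y|}{vN},\qquad u:=\frac{E(Y)}{v\,\Ec_N}.$$
Each point of $P_N$ lies in $gQ$ with probability $v$, and so each pair lies in $gQ$ with probability at most $v$. Therefore
\begin{equation}\label{equ:means}
\E f=1,\qquad\E u\le1.
\end{equation}
Put $a:=\min\{f,2\}$. We claim that for all sufficiently large $N$ and all $g$,
\begin{equation}\label{equ:key}
fa^\tau\le(1+\eps)^{s+\tau+1}u+\eps.
\end{equation}

\smallskip
\emph{Proof of the claim.}
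If $f<\eps$ there is nothing to prove. Otherwise let $M:=\lceil1/(av)\rceil$. As $\eps\le a\le2$ and $av\le\eps$, we have
$$\frac1{2v}\le M\le\Big\lceil\frac1{\eps v}\Big\rceil,\qquad\frac1f\le Mv\le\frac{1+\eps}a.$$
Only finitely many values of $M$ can occur, and for each of them the sets $T_k(Q)$ are compact and disjoint. Hence there is a constant $C$, independent of $N$ and $g$, that bounds $G_s$ on $T_k(Q)\times T_l(Q)$ for $k\neq l$. By \eqref{equ:copy}, the configuration
$$Z:=T_1(Y)\cup\dots\cup T_M(Y)$$
has $L=MvfN\ge N$ points, and
$$E(Z)\le M(1+\eps)^s(Mv)^\tau E(Y)+CL^2\le(1+\eps)^{s+\tau}\,\frac{Mvu}{a^\tau}\,\Ec_N+CL^2.$$
The average energy of the $N$-point subsets of $Z$ is $\frac{N(N-1)}{L(L-1)}E(Z)$, so $\Ec_N\le(N/L)^2E(Z)$. Using $(N/L)^2\le N/L=1/(Mvf)$ in the first term, we obtain
$$\Ec_N\le(1+\eps)^{s+\tau}\frac{u}{fa^\tau}\,\Ec_N+CN^2.$$
Now divide by $\Ec_N$. For large $N$ we have $1-CN^2/\Ec_N\ge1/(1+\eps)$, and \eqref{equ:key} follows.

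\smallskip
\emph{The density $f$ is nearly constant.}
Whether $a=f$ or $a=2$, we have $f(a-1)=(f-1)+(a-1)^2$. Bernoulli's inequality $a^\tau\ge1+\tau(a-1)$ therefore gives
$$fa^\tau\ge f+\tau(f-1)+\tau(a-1)^2.$$
Taking expectations and using \eqref{equ:means} and \eqref{equ:key}, we get, for large $N$,
$$\E(a-1)^2\le\eta(\eps):=(1+\eps)^{s+\tau+1}-1+\eps.$$
Since $\E f=1$, it follows that
$$\E|f-1|=2\,\E\max\{1-f,0\}\le2\,\E|1-a|\le2\sqrt{\eta(\eps)}.$$

To finish, let $\omega$ be the modulus of continuity of $F$ and fix $q_0\in Q$. Because $\operatorname{diam}Q\le\eps$ and $\E f=1$, the number
$$\frac1N\sum_iF(p_i)=\E\Big[\frac1{vN}\sum_{p_i\in gQ}F(p_i)\Big]$$
differs from $\E[fF(gq_0)]$ by at most $\omega(\eps)$. Moreover $\E F(gq_0)=\int F\,d\sigma$. Hence
$$\limsup_{N\to\infty}\Big|\frac1N\sum_iF(p_i)-\int F\,d\sigma\Big|\le\omega(\eps)+2\|F\|_\infty\sqrt{\eta(\eps)},$$
and the right side tends to $0$ with $\eps$.
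\end{proof}

\section{Frame properties of optimal configurations}

We now prove the two assertions of the main result. The first uses only \eqref{equ:ball}.

\begin{theorem}[Separation]\label{thm:sep}
Let $s>\alpha$ and $N\ge2$. Every solution $X_N$ of \eqref{equ:problem} satisfies
\begin{equation}\label{equ:sep}
\xi(X_N)^2\le1-\Big(\frac{1-\alpha/s}{N-1}\Big)^{2/\alpha}.
\end{equation}
In particular, $\xi(X_N)\le1-\frac12(1-\alpha/s)^{2/\alpha}N^{-2/\alpha}$.
\end{theorem}

\begin{proof}
Let $p_i:=p_{x_i}$ and $\delta:=\min_{i\ne j}\rho(p_i,p_j)>0$, so that $\delta^2=1-\xi(X_N)^2$. Number the points so that $p_N$ belongs to a closest pair. Moving $p_N$ to any $q\in\Dc$ cannot lower the energy, so
$$\sum_{i<N}\rho(q,p_i)^{-s}\ge\sum_{i<N}\rho(p_N,p_i)^{-s}\ge\delta^{-s}.$$
If nonnegative numbers have sum at least $1$, they still do after each is truncated at $1$. Thus
$$\sum_{i<N}\min\big\{1,\ \delta^s\rho(q,p_i)^{-s}\big\}\ge1\qquad(q\in\Dc).$$
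Integrating in $q$ and applying \eqref{equ:ball}, we get
$$1\le\sum_{i<N}\int_0^1\sigma\{q:\rho(q,p_i)\le\delta t^{-1/s}\}\,dt\le(N-1)\,\delta^\alpha\int_0^1t^{-\alpha/s}\,dt=\frac{(N-1)\,\delta^\alpha}{1-\alpha/s}.$$
This is \eqref{equ:sep}. The last assertion follows from $\sqrt{1-\delta^2}\le1-\delta^2/2$.
\end{proof}

\begin{remark}
Nothing is lost in the constant. In our normalization, the argument of \cite[Theorem 6.3]{CHS} gives
$$\delta\ge\Big(\frac\alpha s\Big)^{1/s}\Big(\frac{1-\alpha/s}{C_0N}\Big)^{1/\alpha},$$
where $C_0$ is any constant such that balls of radius $r\le1$ have measure at most $C_0r^\alpha$. Taking $r=1$ shows that $C_0\ge1$, so \eqref{equ:sep} is stronger. We compare the bounds on $\delta$ because the explicit coherence constant in the arXiv text of \cite{CHS} needs correcting. The conversion from distance to coherence there has $\xi$ in place of $\xi^2$, and the closed form printed for $\Hb=\R$ would give a negative upper bound for $\xi$ when $d=N=3$ and $s$ is large.
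\end{remark}

\begin{theorem}[Nearly tight]\label{thm:tight}
Let $s\ge0$, and for each $N\ge2$ let $X_N$ solve \eqref{equ:problem}. Then
$$\lim_{N\to\infty}\frac1NX_NX_N^*=\frac1dI_d.$$
\end{theorem}

\begin{proof}
Applying Theorem \ref{thm:unif} to each matrix entry gives
$$\frac1NX_NX_N^*=\frac1N\sum_{i=1}^Np_{x_i}\longrightarrow\int p\,d\sigma(p).$$
The limit has trace $1$ and commutes with every element of $\Uc$, so it equals $I_d/d$.
\end{proof}

\appendix
\section{}

Let $\beta:=\dim_\R\Hb$, so that $\alpha=\beta(d-1)$. The measure $\sigma$ is the law of the line through a standard Gaussian vector $(y_0,y)\in\Hb\times\Hb^{d-1}$.

\subsection{Measure of a ball}
The squared distance from this line to the first coordinate axis is $\|y\|^2/(|y_0|^2+\|y\|^2)$, which has the Beta$(\alpha/2,\beta/2)$ distribution. So for $0<r\le1$ a ball of radius $r$ has measure
$$c\int_0^rt^{\alpha-1}(1-t^2)^{\beta/2-1}\,dt=r^\alpha\cdot c\int_0^1t^{\alpha-1}(1-r^2t^2)^{\beta/2-1}\,dt,$$
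where $c$ is a normalizing constant. Since $\beta\le2$, the factor multiplying $r^\alpha$ is nondecreasing in $r$, and it equals $1$ at $r=1$. This proves \eqref{equ:ball}, the case $r>1$ being trivial.

\subsection{The affine chart}
In the chart $\phi$, the measure $\sigma$ is the law of $y/y_0$, whose density is a constant multiple of $(1+\|z\|^2)^{-\beta d/2}$. From the definition of $\rho$,
$$\rho(\phi(z),\phi(w))^2=\frac{\|z-w\|^2+\Gamma}{(1+\|z\|^2)(1+\|w\|^2)},\qquad\Gamma:=\|z\|^2\|w\|^2-|\langle z,w\rangle|^2.$$
The Gram determinant $\Gamma$ is unchanged when $w$ is replaced by $w-z$. Hence $0\le\Gamma\le\|z\|^2\|z-w\|^2$, which gives \eqref{equ:chart}.

\end{document}
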